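# Packing Numbers Determine the Freeze-Tag Wake-Up Ratio up to a Logarithmic Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Freeze-Tag Problem (FTP), one active robot must wake up a swarm of asleep robots, and every robot that is reached joins in the work. The wake-up ratio of a space is the worst optimal makespan over all swarms within distance 1 of the active robot. We give a formula for it that holds in every metric space. Let $\sigma$ be the supremum of $\delta\log_2 m$ over all sets of $m$ admissible positions with pairwise distances at least $\delta$. Then the wake-up ratio lies between $\sigma-2$ and $\sigma+O(\log(\sigma+2))$. A randomized algorithm attains the upper bound in expected polynomial time, and the logarithmic term is necessary for general metrics.

For the unit ball of any $d$-dimensional norm, this expresses the ratio through packing numbers with error $O(\log d)$. It also shows that swarms on the boundary are the worst ones, up to the same error. In $(\mathbb R^d,\ell_2)$ the ratio is $\sup_\theta 2\sin(\theta/2)\log_2A(d,\theta)+O(\log d)$, where $A(d,\theta)$ is the largest size of a spherical code of angle $\theta$. It therefore lies between $0.54d$ and $0.701d$ for large $d$. Finally, for fixed $\varepsilon>0$, we schedule any swarm in the unit ball of any $d$-dimensional norm within $\varepsilon d+O_\varepsilon(1)$ of its own optimum, in expected polynomial time. These results are asymptotic and do not improve the known bounds for $d=2,3$.

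## 1 Introduction

The Freeze-Tag Problem of Arkin et al. [3] starts with one active robot at a point $O$ and a swarm $P$ of $n$ asleep robots. Active robots travel at unit speed and wake up the robots they reach. The makespan is the time at which the last robot wakes up. The same model describes broadcasting in a network where each node can forward a message only twice.

A solution is a *wake-up tree*. It spans the robots, its root $O$ has one child, and every other node has at most two children. Its makespan is the length of its longest path from the root. We write $\mathrm{OPT}(P)$ for the smallest makespan. Robots may share a position.

Let $X$ be a set of points of a metric space, all within distance 1 of $O$. The *wake-up ratio* $\gamma(X)$ is the supremum of $\mathrm{OPT}(P)$ over all finite swarms in $X$. When $X$ is the unit ball of $(\mathbb R^d,\ell_p)$, we denote it by $\gamma_{d,p}$. Bounds on this ratio have been obtained one space at a time, with strategies tailored to a disk, a square or an octahedron. This paper asks which property of a space decides its wake-up ratio.

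There is one obvious way to make a swarm slow, which is to keep its robots far apart. All logarithms below have base 2. For a finite set $Q$ with $|Q|\ge2$, let $\mathrm{sep}(Q)$ be the smallest distance between two of its members, and define
$$\mathrm{val}(Q)=\mathrm{sep}(Q)\cdot\log|Q|,\qquad \sigma(X)=\sup_{Q\subseteq X}\mathrm{val}(Q).$$
We put $\sigma(X)=0$ if $X$ is a single point. A wake-up tree for $Q$ has about $\log|Q|$ levels, and each costs at least $\mathrm{sep}(Q)$.

One might expect to build much slower swarms by nesting packings of different scales, so that their delays add up. We prove that no construction gains more than a logarithmic term over the best single packing.

### 1.1 Related Work

Arkin et al. [3] showed that $\gamma_{d,p}$ is finite for fixed $d$. Bonichon et al. [4] proved $\gamma_{2,1}=5$ and conjectured $\gamma_{2,p}=1+2^{1+\max\{1/p,\,1-1/p\}}$. The bound $\gamma_{2,2}\le4.62$ of [6] was lowered to $4.31$ by Alipour, Ahadi and Baghestani [1]. The same paper proves $\gamma_{3,1}\le12$ and $\gamma_{3,2}\le12.7601$, improving on Alipour et al. [2]. In [2] it is also conjectured that the slowest swarms lie on the boundary of the ball. See [5] for a recent summary.

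For individual instances, there is an approximation scheme in fixed dimension [3], with running time doubly exponential in $d$. The greedy strategy is analyzed in [13], and general metrics admit an $O(\sqrt{\log n})$-approximation [9].

Our starting point is the three-dimensional strategy of [1]. It wakes up half of the swarm by a sweep over nested regions, and then the other half in one step. We keep the last step. The sweep, however, pays for every scale. In high Euclidean dimension its worst case is more than twice the wake-up ratio, for every choice of regions (Appendix C). The contrast between a sum over scales and a single scale is familiar from the bounds of Dudley and Sudakov for random processes [14].

We also use three other known ideas. Counting the levels of a wake-up tree, and recruiting robots in a dense region first, both appear in [3, 4]. Embedding a tree by a branching random walk appears in graph theory, for example in [12].

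### 1.2 Our Contribution

In Section 2 we prove that $\gamma(X)=\sigma(X)+O(\log(\sigma(X)+2))$ for every $X$, and that this error term is optimal in general. The algorithm uses no partition of space. It runs a branching random walk on nearly regular graphs of short edges, with degrees that vary from level to level so that different branches rarely meet.

Section 3 applies this to normed spaces and gives the additive approximation for individual swarms. Table 1 summarizes the worst-case results. We do not determine the leading constant of $\gamma_{d,2}$. We show that it is governed by the size of spherical codes, which is a long-standing open problem.

| Space | Worst makespan | Theorem |
|---|---|---|
| Any $X$ of radius at most 1 | $\sigma(X)+O(\log(\sigma(X)+2))$ | 1, 2 |
| Unit ball $B$ of a $d$-dimensional norm | $\sigma(\partial B)+O(\log d)$ | 3 |
| Unit ball of $(\mathbb R^d,\ell_2)$ | $\sup_\theta2\sin\frac\theta2\,\log A(d,\theta)+O(\log d)$ | 4 |
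| Unit ball of $(\mathbb R^d,\ell_p)$, at most $n\le d$ robots | $2^{\max\{1/p,\,1-1/p\}}\log n+O(\log\log n)$ | 5 |

*Table 1: Worst-case results.*

## 2 FTP in Metric Spaces

**Theorem 1.** *Let $X$ be any set of points within distance 1 of $O$ in a metric space, and let $\sigma=\sigma(X)$. Then*
$$\sigma-2\;\le\;\gamma(X)\;\le\;\sigma+51\log(\sigma+128).$$
*Given the pairwise distances of a swarm in $X$, a randomized algorithm finds a wake-up tree meeting the upper bound in expected polynomial time. It does not need to know $X$ or $\sigma$.*

In particular, $\gamma(X)$ is finite exactly when $\sigma(X)$ is. We have not optimized the constant 51. The order of the error term cannot be improved, as we show in Appendix A.

**Theorem 2.** *There are finite sets $X$ as in Theorem 1, with $\sigma=\sigma(X)$ arbitrarily large, such that $\gamma(X)\ge\sigma+\ln\sigma-8$.*

Throughout this section $P$ is a swarm of $n$ robots in $X$, and $h=\lfloor\log n\rfloor$. Any two robots are at distance at most 2. We allow robots to wait between phases, since removing the waiting gives a wake-up tree with no larger makespan.

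### 2.1 Algorithms

We use three lemmas. The last two have the same form: they find short edges, together with a packing that accounts for the lengths of these edges.

**Lemma 1.** *Let $Q$ be a set of $m\ge2$ asleep robots with diameter $\Delta$. Once an active robot reaches a member of $Q$, all of $Q$ can be activated in $\Delta\lfloor\log m\rfloor$ further time units. Conversely, if $Q$ is the whole swarm, every wake-up tree needs at least $\mathrm{sep}(Q)\lfloor\log m\rfloor$ time units after its first edge.*

*Proof.* The smallest height of a binary tree with $m$ nodes is $\lfloor\log m\rfloor$. ∎

Since $\mathrm{sep}(Q)\le2$, Lemma 1 gives $\mathrm{OPT}(Q)\ge\mathrm{val}(Q)-2$. This is the lower bound of Theorem 1.

**Lemma 2.** *Let $K\ge1$ be an integer, and let $0<\eta<1$ satisfy $\eta n>K$. In polynomial time we can find a graph on $P$ and a set $Q\subseteq P$ such that:*

1. *all degrees are at most $K$, and at most $\eta n$ of them are less than $K$;*
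2. *$|Q|>\eta n/K$, and no edge is longer than $\mathrm{sep}(Q)$.*

*Proof.* Call a robot *open* if its current degree is less than $K$. Start with no edges, and scan the pairs of robots in order of nondecreasing distance. Add a pair as an edge if both robots are open. Stop as soon as at most $\eta n$ robots are open. This must happen, because after a complete scan the open robots would be pairwise adjacent, so there would be at most $K$ of them.

Let $\ell$ be the length of the last edge added, which is a longest edge. Let $U$ be the set of open robots just before it is added, so $|U|>\eta n$. Two robots of $U$ at distance less than $\ell$ were scanned earlier, when both were open, so they are adjacent. At this moment the degrees in $U$ are at most $K-1$. The greedy method therefore finds an independent set $Q\subseteq U$ of size at least $|U|/K$, and $\mathrm{sep}(Q)\ge\ell$. ∎

**Lemma 3.** *Let $G\ge1$ be an integer, and let $U\subseteq P$ with $|U|>G$. In polynomial time we can find a set $Q\subseteq U$ with $|Q|\ge|U|/G$, and a group of $G$ robots of $U$ with diameter at most $2\,\mathrm{sep}(Q)$.*

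*Proof.* Let $r$ be the smallest radius of a closed ball that is centered at a robot of $U$ and contains at least $G$ robots of $U$. Take the group from this ball. To form $Q$, repeatedly select a robot of $U$ and discard it together with all robots at distance less than $r$ from it. By the minimality of $r$, each step discards at most $G$ robots. The selected robots have pairwise distances at least $r$. ∎

#### Doubling algorithm

The active robot moves to any asleep robot, and we apply Lemma 1 to the whole swarm. The makespan is at most $1+2h$.

#### Three-phase algorithm

This algorithm is used when $h\ge128$. The first phase activates more than a $1/(16h^2)$ fraction of the swarm. The second raises this fraction to one half, and the third activates the rest.

The algorithm records every set $Q$ returned by Lemmas 2 and 3. Let $s$ be the largest value $\mathrm{val}(Q)$ of a recorded set. Thus $s\le\sigma(X)$.

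**Phase 1: a branching random walk.** For an integer $t\ge1$, let $\nu(t)$ be the largest power of two that divides $t$. Its values are $1,2,1,4,1,2,1,8,\dots$. Set
$$H=h-1-\lceil2\log h\rceil,\qquad \eta=\frac1{4h},$$
and for $1\le t\le H$ set
$$K_t=h^2\,4^{\nu(t)},\qquad j_t=\log\frac{K_t}{\eta}=2\nu(t)+3\log h+2.$$
Level $t$ is *short* if $j_t\le h/2$, and *long* otherwise. We define a matrix $W_t$, indexed by pairs of robots, for each level.

For a short level, apply Lemma 2 with $K_t$ and $\eta$. This is allowed because $\eta n/K_t\ge2^{h-j_t}\ge2^{h/2}$. Put $W_t(p,q)=1/K_t$ if $pq$ is an edge, and $W_t(p,q)=0$ otherwise. The recorded set has more than $2^{h-j_t}$ robots, so every edge has length at most
$$\frac{s}{h-j_t}\le\frac sh+\frac{2s\,j_t}{h^2}.\tag{1}$$
For a long level, put $W_t(p,q)=1/n$ for all $p$ and $q$.

Each $W_t$ is symmetric, so both its row sums and its column sums are at most 1. The column sums are what matter most. They ensure that a walk which has spread out cannot be concentrated again by later steps.

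**Lemma 4.** *For $0\le a<b\le H$, every entry of $W_{a+1}\cdots W_b$ is at most $2^{-(b-a+1)}/h^2$.*

*Proof.* Let $k=b-a$ and $\kappa=2^{-(k+1)}/h^2$. Choose $i$ with $2^i\le k<2^{i+1}$. Some $t\in\{a+1,\dots,b\}$ is divisible by $2^i$, so $2\nu(t)\ge k+1$. If $t$ is short, the entries of $W_t$ are at most $1/K_t\le\kappa$. If $t$ is long, they equal $1/n\le2^{-(H+1)}/h^2\le\kappa$.

Write the product as $LW_tR$, where an empty product is the identity. The row sums of $L$ and the column sums of $R$ are at most 1. Hence
$$(LW_tR)(p,q)\le\kappa\sum_xL(p,x)\sum_yR(y,q)\le\kappa.\qquad∎$$

Now label the complete binary tree of height $H$ at random. The root receives a uniformly random robot of $P$. A node of depth $t$ whose parent has label $p$ receives label $q$ with probability $W_t(p,q)$, and is *blank* with the remaining probability. Children of blank nodes are blank. Each node makes its choice independently, given the label of its parent.

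A node *clashes* if it has the same robot as its label as another node of equal or smaller depth. A leaf is *good* if no node on its path from the root is blank or clashes.

**Lemma 5.** *Every leaf is good with probability at least $1/2$.*

*Proof.* Because the column sums are at most 1, a given node has a given label with probability at most $1/n$. In each $W_t$, at most $\eta n$ rows have sum less than 1. So the path to the leaf becomes blank at a given level with probability at most $\eta$. It contains a blank node with probability at most $H\eta\le1/4$.

Next fix a node $v$ of depth $b$. Let $u\ne v$ be a node of depth at most $b$, and let $a<b$ be the depth of the lowest common ancestor of $u$ and $v$. For a given $a$ there are exactly $2^{b-a}$ such nodes $u$: the ancestor itself, and $2^{b-a}-1$ nodes in the subtree of its other child.

Condition on the labels along the path from the root to $u$. If $u$ is not blank, the probability that $v$ receives the label of $u$ is an entry of $W_{a+1}\cdots W_b$. By Lemma 4,
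$$\Pr[v\text{ clashes}]\le\sum_{a=0}^{b-1}2^{b-a}\cdot\frac{2^{-(b-a+1)}}{h^2}=\frac b{2h^2}.$$
The sum of these bounds along the path to a leaf is $H(H+1)/(4h^2)\le1/4$. ∎

By Markov's inequality, at least a quarter of the leaves are good with probability at least $1/3$. We repeat the labeling until this happens. Each trial takes polynomial time, since the tree has fewer than $n$ nodes.

Keep only the paths to good leaves. Their nodes carry distinct robots, because a repeated label would make one of them clash. The active robot moves to the label of the root, and the robots then follow this tree. A binary tree with at least $2^{H-2}$ leaves has at least $2^{H-1}-1$ nodes. Counting the initial robot, the number of active robots is now at least
$$2^{H-1}>\frac{n}{16h^2}.\tag{2}$$

We compute the time of this phase. For $h\ge128$ we have $3\log h+2\le h/4$, so every long level satisfies $\nu(t)>h/8$. Hence there are at most 7 long levels, and each costs at most 2. Also
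$$\sum_{t\le H}\nu(t)\le\sum_{i:\,2^i\le h}2^i\Big\lfloor\frac h{2^i}\Big\rfloor\le h(\log h+1),$$
so $\sum_{t\le H}j_t\le h(5\log h+4)\le6h\log h$. Adding the first move, the long levels, and the bounds (1) for the short levels gives
$$T_1\le15+s+\frac{12s\log h}{h}.\tag{3}$$

**Phase 2: small groups.** Let $G=8h^2$, and let $U$ be the set of robots that are still asleep. While $|U|>n/2$, use Lemma 3 to find a group of $G$ robots, and remove it from $U$.

Each set recorded here has more than $n/(16h^2)\ge2^{h/2}$ robots. Its separation is therefore at most $2s/h$, and each group has diameter at most $4s/h$.

If $g$ groups are formed, then $(g-1)G<n/2$. By (2), there are at least $g$ active robots. We send a different one to each group and apply Lemma 1 to all groups in parallel. Since $\log G\le3\log h$, this takes
$$T_2\le2+\frac{12s\log h}{h}.\tag{4}$$

**Phase 3: the remaining half.** At most $n/2$ robots are now asleep, and at least $n/2$ are active. As in [1], we match the asleep robots to distinct active ones, which takes $T_3\le2$.

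By (3) and (4), the makespan of the three-phase algorithm is at most
$$s+\frac{24s\log h}{h}+19.\tag{5}$$

### 2.2 The Main Algorithm

If $h<128$, we use the doubling algorithm. Its makespan is at most 255, which is less than $51\log128$.

If $h\ge128$, we run both algorithms and keep the faster schedule. We claim that its makespan is at most
$$s+51\log(s+128).\tag{6}$$
When $h<s/2$, the doubling algorithm takes less than $s+1$. Otherwise $h\ge h_0$, where $h_0=\max\{128,s/2\}$. The function $(\log x)/x$ decreases for $x\ge128$, so
$$\frac{s\log h}{h}\le\frac{s\log h_0}{h_0}\le2\log(s+128).$$
Since $19<3\log128$, the bound (5) implies (6). Finally $s\le\sigma(X)$, which completes the proof of Theorem 1. ∎

We note for later use that every recorded set has at least $2^{h/2}$ robots.

## 3 FTP in $\mathbb R^d$

Let $B$ be the unit ball of a norm on $\mathbb R^d$ with $d\ge2$, and let $O$ be the origin. The implied constants in this section do not depend on the norm.

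### 3.1 FTP in an Arbitrary Norm

Let $Q\subseteq B$ have separation $\delta>0$. The open balls of radius $\delta/2$ around its points are disjoint and lie in $(1+\delta/2)B$. Comparing volumes gives
$$|Q|\le(1+2/\delta)^d.\tag{7}$$
The function $\delta\log(1+2/\delta)$ is increasing and $\delta\le2$, so $\sigma(B)\le2d$. In the other direction, the balls of radius $1/e$ around a maximal $(1/e)$-separated set cover $B$. Such a set has at least $e^d$ points, so $\sigma(B)\ge d/(e\ln2)>0.53d$.

We next move a good packing to the boundary $\partial B$. Assume $d\ge32$, and take $Q\subseteq B$ with $\mathrm{val}(Q)\ge\max\{\sigma(B)-1,\ d/2\}$. Write $m=|Q|$ and $\delta=\mathrm{sep}(Q)$. Since $\frac1{10}\log21<\frac12$, inequality (7) forces $\delta>1/10$. It follows that $d/4\le\log m\le5d$. In particular, $m\ge2d$ and $\delta>2/d$.

Divide $B$ into $d$ concentric shells of width $1/d$. One shell contains at least $m/d$ points of $Q$. Push these points radially to the outer boundary of the shell, using any direction for the origin. Each moves by at most $1/d$. Then dilate them to $\partial B$, which does not decrease distances. We obtain
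$$\sigma(\partial B)\ge\Big(\delta-\frac2d\Big)\log\frac md\ge\delta\log m-2\log d-10\ge\sigma(B)-2\log d-11.$$
Clearly $\sigma(\partial B)\le\sigma(B)$, and all these quantities are bounded for $d<32$. Applying Theorem 1 to $B$ and to $\partial B$ gives the following.

**Theorem 3.** *For the unit ball $B$ of any norm on $\mathbb R^d$, $d\ge2$, the four numbers $\gamma(B)$, $\gamma(\partial B)$, $\sigma(B)$ and $\sigma(\partial B)$ differ by $O(\log d)$. Moreover, $0.53d<\sigma(B)\le2d$.*

This is an asymptotic form of the boundary conjecture of [2], for every norm. It does not settle the exact conjecture for a prescribed number of robots.

### 3.2 FTP in $(\mathbb R^d,\ell_2)$

Let $A(d,\theta)$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise angles at least $\theta$. The angle $\theta$ corresponds to the distance $\delta=2\sin(\theta/2)$. Therefore
$$\sigma(\partial B)=\sup_{0<\theta\le\pi}2\sin(\theta/2)\log A(d,\theta).$$

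We use the classical Chabauty–Shannon–Wyner lower bound and the Kabatiansky–Levenshtein upper bound [8]; see [7, Chapters 1 and 9]. For fixed $0<\theta\le\pi/3$ and $d\to\infty$, they state that
$$\log\frac1{\sin\theta}-o(1)\;\le\;\frac{\log A(d,\theta)}d\;\le\;\log\frac1\delta+0.401+o(1).\tag{8}$$

Taking $\delta=0.39$ gives $\sin\theta<0.3826$ and $\delta\log(1/\sin\theta)>0.5405$. For the upper bound on $\delta\log A(d,\theta)$, we consider four ranges.

- For $\delta\le0.1$, inequality (7) gives at most $0.44d$.
- For $0.1\le\delta\le1$, the maximum of $\delta(\log(1/\delta)+0.401)$ is $2^{0.401}/(e\ln2)<0.7009$. Since $A(d,\theta)$ is monotone in $\theta$, applying (8) on a fine enough finite grid gives at most $0.7009d+o(d)$ on the whole range.
- For $1\le\delta\le\sqrt2$, monotonicity gives at most $0.401\sqrt2\,d+o(d)$.
- For $\delta>\sqrt2$, all inner products are negative, so there are at most $d+1$ vectors.

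Together with Theorem 3, this proves the following.

**Theorem 4.** *For $d\ge2$,*
$$\gamma_{d,2}=\sup_{0<\theta\le\pi}2\sin(\theta/2)\log A(d,\theta)+O(\log d).$$
*In particular, $0.54d\le\gamma_{d,2}\le0.701d$ for all sufficiently large $d$.*

The upper bounds of [8] were recently improved [10, 11]. Any bound on spherical codes can be substituted into Theorem 4, but we have not computed the effect of these improvements.

The constant is also tied to sphere packing. Let $\Delta_d$ be the largest density of a packing of equal balls in $\mathbb R^d$. Scale such a packing so that its balls have diameter $\delta=2\Delta_d^{1/d}/e$. By averaging, some unit ball contains at least $\Delta_d(2/\delta)^d=e^d$ centers. Theorem 1 then gives
$$\Delta_d^{1/d}\le\frac{e\ln2}{2d}\,(\gamma_{d,2}+2).$$
Thus a wake-up strategy with makespan $0.7d$ for large $d$ would already imply an exponential improvement of the density bound in [8].

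### 3.3 FTP in $(\mathbb R^d,\ell_p)$ with $n$ Robots

When we bound the number of robots instead of the dimension, the leading constant is explicit. For $1\le p\le\infty$, define $\alpha$ by $1/\alpha=\max\{1/p,\,1-1/p\}$, and let $c_p=2^{1/\alpha}$.

An inequality of Wells and Williams [15] states that any points $x_1,\dots,x_m$ in the unit ball of $\ell_p$ satisfy
$$\frac1{m^2}\sum_{i,j=1}^m\|x_i-x_j\|_p^\alpha\le2.$$
For $p\in\{1,\infty\}$ this is just the triangle inequality. It follows that $m$ such points have separation at most $c_p\,m/(m-1)$. Since $\log m\le m-1$ and $c_p\le2$, every set $Q$ of at most $n$ points has $\mathrm{val}(Q)\le c_p\log n+2$. We now apply Theorem 1, with $X$ the set of positions of the swarm.

For a lower bound, let $m=2^{\lfloor\log n\rfloor}$. If $p\le2$, take $m$ standard basis vectors. If $p\ge2$, take the rows of a Hadamard matrix of order $m$, scaled to norm 1. In both cases all pairwise distances equal $c_p$, and Lemma 1 applies.

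**Theorem 5.** *Let $1\le p\le\infty$ and $n\ge4$. In every dimension, any swarm of at most $n$ robots in the unit $\ell_p$-ball can be activated in time $c_p\log n+O(\log\log n)$. If $d\ge n$, some such swarm requires time $1+c_p\lfloor\log n\rfloor$.*

For the Euclidean norm the leading term is $\sqrt2\log n$.

### 3.4 Approximating the Optimum of a Given Swarm

A given swarm may be much faster than the worst one, so the bound of Theorem 3 can exceed its optimum by a constant times $d$. This constant can be made arbitrarily small. We need the following lemma, which holds in every metric space and is proved in Appendix B.

**Lemma 6.** *Let $P$ be a swarm of $n\ge4$ robots within distance 1 of $O$, and let $k\ge2$ be an integer. In time $n^{O(k)}$ we can find a wake-up tree with makespan at most*
$$\mathrm{OPT}(P)+\frac{2\log(n+1)}{\log k}+O(\log k+\log\log n).$$

Fix $\varepsilon>0$, and choose $C\ge1$ with $2C/(2^C-1)\le\varepsilon/2$. Let $P$ be a swarm in $B$. There are three cases.

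If $h<128$, the doubling algorithm takes at most 255 time units.

If $128\le h<2Cd$, then $\log(n+1)\le3Cd$. Lemma 6 with $k=2^{\lceil12C/\varepsilon\rceil}$ has additive error at most $\varepsilon d/2+O(\log d)+O_\varepsilon(1)$.

If $h\ge\max\{128,2Cd\}$, we use the main algorithm. Each recorded set $Q$ has $\log|Q|=xd$ with $x\ge C$. By (7),
$$\mathrm{val}(Q)\le\frac{2xd}{2^x-1}\le\frac{2Cd}{2^C-1}\le\frac{\varepsilon d}2.$$
So (6) bounds the entire makespan by $\varepsilon d+O(1)$.

**Theorem 6.** *Fix $\varepsilon>0$. Given $d$ and the distances of a swarm $P$ of $n$ robots in the unit ball of any norm on $\mathbb R^d$, a randomized algorithm finds a wake-up tree with makespan at most $\mathrm{OPT}(P)+\varepsilon d+O_\varepsilon(1)$. Its expected running time is $n^{O_\varepsilon(1)}$, with an exponent independent of $d$.*

## References

[1] S. Alipour, A. Ahadi, K. Baghestani. Improved wake-up time for Euclidean freeze-tag problem. arXiv:2507.16269, 2025.

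[2] S. Alipour, K. Baghestani, M. Mirzaei, S. Sahraei. Geometric freeze-tag problem. AAMAS 2025. arXiv:2412.19706.

[3] E. M. Arkin, M. A. Bender, S. P. Fekete, J. S. B. Mitchell, M. Skutella. The freeze-tag problem: how to wake up a swarm of robots. *Algorithmica* 46, 2006.

[4] N. Bonichon, A. Casteigts, C. Gavoille, N. Hanusse. Freeze-tag in $L_1$ has wake-up time five with linear complexity. DISC 2024. arXiv:2402.03258.

[5] N. Bonichon, C. Gavoille, N. Hanusse, G. Le Bouder, T. Marcé, N. Morawietz. Freeze-tag with return. MFCS 2026. arXiv:2606.21985.

[6] N. Bonichon, C. Gavoille, N. Hanusse, S. Odak. Euclidean freeze-tag problem on plane. CCCG 2024.

[7] J. H. Conway, N. J. A. Sloane. *Sphere Packings, Lattices and Groups*, 3rd ed. Springer, 1999.

[8] G. A. Kabatiansky, V. I. Levenshtein. On bounds for packings on a sphere and in space. *Problems of Information Transmission* 14, 1978.

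[9] J. Könemann, A. Levin, A. Sinha. Approximating the degree-bounded minimum diameter spanning tree problem. *Algorithmica* 41, 2005.

[10] OpenAI. Improved bounds for binary and spherical codes. 2026.

[11] A. Salmon. The rate of the Delsarte bound for binary codes and spheres. arXiv:2610.21263, 2026.

[12] B. Sudakov, J. Vondrák. A randomized embedding algorithm for trees. *Combinatorica* 30, 2010.

[13] M. O. Sztainberg, E. M. Arkin, M. A. Bender, J. S. B. Mitchell. Theoretical and experimental analysis of heuristics for the "freeze-tag" robot awakening problem. *IEEE Transactions on Robotics* 20, 2004.

[14] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[15] J. H. Wells, L. R. Williams. *Embeddings and Extensions in Analysis*. Springer, 1975.

## Appendix

### A: Proof of Theorem 2

Let $h\ge2$ and $X=\{0,1\}^h$. For distinct strings $x$ and $y$, define their *rank* $j(x,y)$ as $h$ minus the length of their longest common prefix. Put them at distance $1+j(x,y)/h$, and put $O$ at distance 1 from every string. All nonzero distances lie in $[1,2]$, so this is a metric.

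If the smallest rank in a set $Q$ is $j$, its strings have distinct prefixes of length $h-j+1$. Hence
$$\mathrm{val}(Q)\le(1+j/h)(h-j+1)\le h+2.$$
Taking $Q=X$ shows that $h\le\sigma\le h+2$.

Place one robot at each string, take any wake-up tree, and delete its root $O$. For a node $v$ and $0\le j<h$, let $N_j(v)$ be the number of edges of rank greater than $j$ on the path from the new root to $v$. The length of this path is
$$N_0(v)+\frac1h\sum_{j=0}^{h-1}N_j(v).\tag{9}$$

Fix $j$, and cut all edges of rank greater than $j$. The strings in one remaining piece share a prefix of length $h-j$. So each piece has at most $2^j$ nodes and at most $2^{j+1}$ child pieces. The number of nodes with $N_j(v)\le q$ is therefore at most
$$2^j\sum_{i=0}^q2^{(j+1)i}\le2^{(j+1)(q+1)}.$$
Thus the $i$-th smallest value of $N_j$ is at least $(\log i)/(j+1)-1$. Since $n!\ge(n/e)^n$, the average of $\log i$ over $1\le i\le2^h$ exceeds $h-2$. So the average of $N_j(v)$ over all nodes is at least $(h-2)/(j+1)-1$.

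The average of (9) is then at least
$$h-3+\frac{h-2}{h}\ln h-1\ge h+\ln h-5.$$
Some path is at least this long. Since $\sigma\le h+2\le2h$, we get $\gamma(X)\ge\sigma+\ln\sigma-8$. ∎

### B: Proof of Lemma 6

A *team* is a rooted binary tree on $k-1$ asleep robots. Its *depth* is the length of its longest path from the root. One active robot can activate a team of depth $\tau$ in time $2+\tau$, which turns one active robot into $k$.

Repeatedly find a team of smallest depth by exhaustive search, and remove its robots from the swarm. This takes time $n^{O(k)}$. The depths of the teams are nondecreasing, and by Lemma 1 they are at most $2\log k$.

Let $r=\lfloor\log_k(n+1)\rfloor$. In round $i=1,\dots,r$, the $k^{i-1}$ active robots activate the next $k^{i-1}$ teams in parallel. Let $\tau_i$ be the depth of the last team of round $i$, and put $t_i=\tau_1+\dots+\tau_i$. After round $r$, at most $\lceil\log k\rceil$ doubling steps activate the remaining robots. The makespan is at most
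$$t_r+2r+2\lceil\log k\rceil.\tag{10}$$

We compare $t_r$ with an optimal wake-up tree. Let $N(t)$ count the initial robot and all robots that this tree activates strictly before time $t$. These robots form a subtree containing the root, and at most $N(t)$ edges leave it.

Let $Z_i$ be the set of robots removed before the last team of round $i$ was chosen. Then $|Z_i|<k^i$, and every team disjoint from $Z_i$ has depth at least $\tau_i$.

Consider the robots outside $Z_i$ that the optimal tree activates during $[t_{i-1},t_i)$. They induce a forest whose components have depth less than $\tau_i$. No component contains a team, so each has at most $k-2$ robots. The parent of the root of a component is either counted by $N(t_{i-1})$ or lies in $Z_i$. Hence there are at most $N(t_{i-1})+2|Z_i|$ components, and
$$N(t_i)\le N(t_{i-1})+|Z_i|+(k-2)\big(N(t_{i-1})+2|Z_i|\big)\le k\big(N(t_{i-1})+2k^i\big).$$
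Since $N(0)=1$, induction gives $N(t_i)\le(1+2ki)k^i$.

Let $q=\lceil\log_k(2+2kr)\rceil$. If $r>q$, then $N(t_{r-q})<k^r\le n+1$, so $\mathrm{OPT}(P)\ge t_{r-q}$. It follows that
$$t_r\le\mathrm{OPT}(P)+2q\log k,$$
and this also holds when $r\le q$. Finally, $q\log k=O(\log k+\log\log n)$, and (10) gives the lemma. ∎

### C: Sweep Strategies in $(\mathbb R^d,\ell_2)$

The strategy of [1] for the upper half of the ball extends to any dimension $d\ge2$ as follows. Fix partitions $\mathcal Q_0,\mathcal Q_1,\dots$ of the $(d-1)$-dimensional equatorial ball into measurable regions. Here $\mathcal Q_0$ has one region, and each region of $\mathcal Q_k$ is split into two regions of $\mathcal Q_{k+1}$. The robot in charge of a region activates the lowest asleep robot above it. The two robots then take one subregion each. We call this a *sweep strategy*.

**Proposition 7.** *Every sweep strategy has worst-case makespan at least $(d-1)/\ln2-1$.*

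*Proof.* Choose nested regions $R_k\in\mathcal Q_k$ such that $R_k$ has at least a $2^{-k}$ fraction of the volume. Fix $0<\lambda<1$. A ball of radius $\lambda2^{-k/(d-1)}$ has less volume than $R_k$. We can therefore choose points $a_0,\dots,a_m$ in the interior of the equatorial ball with
$$a_k\in R_k\quad\text{and}\quad\|a_k-a_{k-1}\|_2\ge\lambda2^{-k/(d-1)}.$$

Place one robot above each $a_k$, at small positive heights that increase with $k$. When the robot in charge of $R_k$ moves, the asleep robots are those above $a_k,\dots,a_m$, and it activates the one above $a_k$. So the wake-up tree is a single path through these robots in order. Letting $m\to\infty$ and $\lambda\to1$, the worst-case makespan is at least
$$\sum_{k\ge1}2^{-k/(d-1)}\ge\frac{d-1}{\ln2}-1.\qquad∎$$

This is about $1.44d$. By Theorem 4, it exceeds $2\gamma_{d,2}$ for all sufficiently large $d$.
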